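\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Sb}{\bar S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{An Inexact Alternating Direction Method of Multipliers for Parabolic Control Problems with Nonconvex Costs and Vanishing Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song, Yang, Yang and Yuan proved linear convergence of an inexact alternating direction method of multipliers for parabolic control problems with a strongly convex control cost. Their rate deteriorates as the tracking weight $\gamma_d$ grows. We embed their method in a framework in which the quadratic term given to the parabolic subproblem can be matched with the penalty parameter. The matched iteration converges linearly to the global minimizer, from every starting point and without convexity of the cost, under a growth condition that is automatic in their setting. For an open dense set of H\"older targets the condition also holds for $L^1$, $L^0$ and discrete-valued costs, uniformly as the Tikhonov term vanishes. For such targets, if the optimal control switches, the earlier method can need $c\sqrt{\gamma_d}$ iterations to reach an accuracy that the matched one reaches in $O(\log\gamma_d)$. Under one further geometric condition, a correction with a pointwise penalty makes the convergence superlinear, again uniformly as $\gamma_d\to\infty$.
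\end{abstract}

\section{Introduction}

Distributed controls of diffusion processes are often required to be bounded, to vanish on most of the domain, or to take only a few values. These requirements lead to nonsmooth and frequently nonconvex control costs. A quadratic Tikhonov term is usually added, but accurate tracking requires it to be small. Algorithms whose convergence depends neither on this term nor on convexity are therefore of interest.

We study the problem
\begin{equation}\label{P}
\min_u\ \cJ(u)=\frac12\iint_Q|y(u)-y_d|^2\,{\rm d}x{\rm d}t+\iint_Gg(u)\,{\rm d}x{\rm d}t,
\end{equation}
where the state $y(u)$ solves
\begin{equation}\label{state}
\partial_ty-\nu\Delta y+a_0y=\chi_Gu\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=\phi .
\end{equation}
Here $\Omega\subset\R^d$ is a domain, $\Omega_{\rm sub}\subset\Omega$ is bounded, open and nonempty, $Q=\Omega\times(0,T)$ and $G=\Omega_{\rm sub}\times(0,T)$. The data satisfy $\nu>0$, $0\le a_0\in L^\infty(Q)$, $\phi\in L^2(\Omega)$ and $y_d\in L^2(Q)$. The cost $g:\R\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and infinite outside an interval $[a,b]$. It need not be convex. After division by the tracking weight $\gamma_d$, the problem of Song, Yang, Yang and Yuan \cite{SYYY}, with sparsity weight $\gamma_s$, is the case
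\begin{equation}\label{old}
g(z)=\frac\alpha2z^2+\gamma|z|+I_{[a,b]}(z),\qquad \alpha=\frac1{\gamma_d},\quad\gamma=\frac{\gamma_s}{\gamma_d},
\end{equation}
where $I_{[a,b]}$ is zero on $[a,b]$ and infinite elsewhere. Whenever $\gamma_d$ varies, we keep $\gamma$ fixed.

The alternating direction method of multipliers (ADMM) separates the state equation from the control cost. An inexact version for box constraints was analysed in \cite{GSYY}. For \eqref{old}, Theorems 2 and 3 of \cite{SYYY} give strong convergence when the tolerances and the relative changes of the penalty are summable, and a linear rate when the tolerances are geometric. The tight worst-case factor of the exact method is due to Giselsson and Boyd \cite{GB}. Even with the best penalty it is $1-\Theta(\gamma_d^{-1/2})$. These results use strong convexity.

Conditional gradient methods can do without it. Dunn \cite{Dunn} and Kunisch and Walter \cite{KW} obtained linear rates for convex problems from a growth condition at the solution alone, and our growth condition follows this idea. Their iterates are convex combinations, which are in general not admissible for discrete-valued controls.

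Semismooth Newton methods are superlinear for each fixed $\alpha>0$ \cite{HIK} and can be globalized \cite{W25}. For $\alpha=0$, D.~and G.~Wachsmuth \cite{WW} proved local superlinear convergence of Newton's method for elliptic bang-bang problems whose adjoint state has nonzero gradient on the switching set. These results give no estimate that is uniform as $\alpha\to0$.

For nonconvex costs, proximal gradient methods are known to produce points satisfying a condition that is in general weaker than Pontryagin's principle \cite{W19,NW}. With a linear state equation that principle is sufficient for global optimality, and the method of \cite{W24} drives its defect to zero. Its relation to convex relaxation, which we use, is also known; see \cite{IK,CIK}.

Our first aim is to remove convexity from the theory of \cite{SYYY}. We give the parabolic subproblem a quadratic term whose weight equals the penalty, so that the other subproblem becomes Pontryagin's pointwise minimization. This yields convergence to the global minimizer (Theorem \ref{t:global}) at a linear rate (Theorem \ref{t:linear}), with no summability assumption. Our second aim is to remove the dependence on $\gamma_d$. For regular targets, which are generic when $\gamma>0$, we obtain a rate independent of $\gamma_d$ in every space dimension (Theorem \ref{t:uniform}). We show that the method of \cite{SYYY} has no such rate (Theorem \ref{t:lower}). Finally we obtain global convergence that is superlinear uniformly as $\gamma_d\to\infty$ (Theorem \ref{t:super}).

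Section \ref{s:frame} describes the framework and Section \ref{s:conv} analyses its convergence. Section \ref{s:reg} treats vanishing regularization, and Section \ref{s:concl} concludes.

\section{Algorithmic framework}\label{s:frame}

This section fixes the notation and derives the iteration. Let $U=L^2(G)$ and $Y=L^2(Q)$, both with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Write $y(u)=\Sb u+y^0$, where $\Sb\in\mathcal L(U,Y)$ and $y^0$ is the uncontrolled state, and put
\[
f=y_d-y^0,\qquad F(u)=\tfrac12\|\Sb u-f\|^2,\qquad K=\Sb^*\Sb,\qquad\kappa=\|K\|.
\]
We call $f$ the target. The gradient of $F$ is $DF(u)=\Sb^*(\Sb u-f)$.

For every $\mu>0$, problem \eqref{P} is the minimization of $J_\mu(u)+R_\mu(z)$ subject to $u=z$, where
\[
J_\mu(u)=F(u)+\frac\mu2\|u\|^2,\qquad R_\mu(z)=\iint_Gg(z)-\frac\mu2\|z\|^2 .
\]
We apply ADMM to $J_\mu(u)+R_\mu(z)-\langle\lambda,u-z\rangle+\frac\beta2\|u-z\|^2$. In place of $\lambda$ we store $p=\mu z-\lambda$, whose optimal value does not depend on $\mu$. The residual of the $u$-subproblem is then
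\[
\sigma_k(u)=DF(u)+p^k+(\mu_k+\beta_k)(u-z^k),
\]
and the inexact iteration with tolerances $\theta_k\ge0$ reads
\begin{equation}\label{frame}
\left\{\begin{aligned}
&\|\sigma_k(u^{k+1})\|\le\theta_k,\\
&z^{k+1}\in\argmin_{z\in U}\Big\{\iint_Gg(z)-\langle p^k+\beta_k(u^{k+1}-z^k),z\rangle+\frac{\beta_k-\mu_k}2\|z-z^k\|^2\Big\},\\
&p^{k+1}=p^k+\beta_k(u^{k+1}-z^k)-(\beta_k-\mu_k)(z^{k+1}-z^k).
\end{aligned}\right.
\end{equation}

For the cost \eqref{old}, the \emph{fixed splitting} $\mu_k=\alpha$ is the method of \cite{SYYY}, with penalties, multipliers and tolerances divided by $\gamma_d$. The \emph{matched splitting} is the choice $\mu_k=\beta_k$. With
\[
\Psi(s)=\argmin_{z\in\R}\{g(z)-sz\}
\]
it takes the form
\begin{equation}\label{matched}
\|\sigma_k(u^{k+1})\|\le\theta_k,\qquad p^{k+1}=p^k+\beta_k(u^{k+1}-z^k),\qquad z^{k+1}\in\Psi(p^{k+1}).
\end{equation}
Such inclusions are meant almost everywhere in $G$. The set $\Psi(s)$ is nonempty and compact, and the nondecreasing function $\max\Psi$ provides a measurable selection. We start from any $p^0\in U$ and $z^0\in\Psi(p^0)$. In both splittings an arbitrary pair leads to such a pair after one step.

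\begin{remark}
Both splittings solve one unconstrained linear-quadratic control problem inexactly and one scalar problem at each point. For \eqref{old} they coincide when $\beta_k=\alpha$. Moving a quadratic term between the two functions appears in \cite{BS} for problems whose sum is convex. The matched iteration can also be read as a variable-metric forward--backward method for the dual problem, in the spirit of Tseng \cite{Tseng}.
\end{remark}

\section{Convergence analysis}\label{s:conv}

We first describe the solution and state the growth condition. We then treat the two splittings in turn.

\subsection{Preliminaries}

The conjugate $g^*(s)=\max_z\{sz-g(z)\}$ is finite and convex, and $\Psi(s)\subset\partial g^*(s)\subset[a,b]$. Replacing $g$ in \eqref{P} by $g^{**}$ gives the \emph{relaxed problem}. It is convex and lower semicontinuous with bounded domain, so it has a minimizer $z^*$. Minimizers are characterized by
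\begin{equation}\label{opt}
z^*\in\partial g^*(p^*),\qquad p^*=-DF(z^*).
\end{equation}
The relaxed objective at $z$ exceeds its minimum by at least $\frac12\|\Sb(z-z^*)\|^2$. Hence $\Sb z^*$ and $p^*$ are unique. We call the problem \emph{nonsingular} if $g^*$ is differentiable at $p^*(x,t)$ for almost every $(x,t)\in G$.

\begin{proposition}\label{p:opt}
If the problem is nonsingular, then $z^*$ is the unique global minimizer of \eqref{P}. For $p\in U$, $z\in\Psi(p)$ and $v=z-z^*$,
\begin{equation}\label{gap}
\cJ(z)-\cJ(z^*)-\tfrac12\|\Sb v\|^2=\iint_G\big(g(z)-g(z^*)-p^*v\big)\le\langle p-p^*,v\rangle .
\end{equation}
\end{proposition}

\begin{proof}
Since $\emptyset\ne\Psi(p^*)\subset\partial g^*(p^*)=\{z^*\}$, we have $\Psi(p^*)=\{z^*\}$. The equality in \eqref{gap} holds for every $z\in U$, by expanding $F$, and its integrand is positive wherever $z\ne z^*$. If $z\in\Psi(p)$, then $g(z)-g(z^*)\le pv$.
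\end{proof}

The operators $B_\beta=\beta K(K+\beta)^{-1}$ increase with $\beta>0$ and satisfy
\begin{equation}\label{B}
\frac\beta{\kappa+\beta}\|\Sb v\|^2\le\langle v,B_\beta v\rangle\le\beta\|v\|^2 .
\end{equation}

\begin{assumption}\label{a:growth}
The problem is nonsingular, and there are $\beta_*,c>0$ and $\varrho\ge2$ such that, for all $p\in U$, $z\in\Psi(p)$ and $v=z-z^*$,
\[
\langle p-p^*,v\rangle\ge\max\{\langle v,B_{\beta_*}v\rangle,\ c\|v\|^\varrho\}.
\]
\end{assumption}

If $g-\frac\alpha2z^2$ is convex for some $\alpha>0$, as in \eqref{old}, then $g^*$ is differentiable and $\langle p-p^*,v\rangle\ge\alpha\|v\|^2$. Assumption \ref{a:growth} then holds for all data, with $\beta_*=c=\alpha$ and $\varrho=2$. Section \ref{s:reg} verifies it without convexity.

\subsection{Properties of the fixed splitting}

In this subsection $g-\frac\alpha2z^2$ is convex, $\mu_k=\alpha>0$ and $\lambda^k=\alpha z^k-p^k$. The argument is the usual one with reflected resolvents \cite{LM,GB}. We include it to recover the theorems of \cite{SYYY} and to prepare the lower bound. Set
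\[
N_k=\beta_k(K+\alpha+\beta_k)^{-1},\qquad q(\beta)=\max\Big\{\frac\beta{\alpha+\beta},\frac{\kappa+\alpha}{\kappa+\alpha+\beta}\Big\}<1 .
\]

\begin{lemma}\label{l:fixed}
Let $\hat z\in\Psi(\hat p)$, $\hat\lambda=\alpha\hat z-\hat p$, $\hat\sigma=DF(\hat z)+\hat p$ and $s^k=\beta_k(z^k-\hat z)-(\lambda^k-\hat\lambda)$. Then $\beta_k^2\|z^k-\hat z\|^2+\|\lambda^k-\hat\lambda\|^2\le\|s^k\|^2$ and
\[
\|s^{k+1}\|\le\max\{1,\beta_{k+1}/\beta_k\}\Big(q(\beta_k)\|s^k\|+\|N_k(\sigma_k(u^{k+1})-\hat\sigma)\|\Big).
\]
\end{lemma}

\begin{proof}
We have $-\lambda^k\in\partial R_\alpha(z^k)$ and $-\hat\lambda\in\partial R_\alpha(\hat z)$, so $\langle z^k-\hat z,\lambda^k-\hat\lambda\rangle\le0$ for all $k$. This gives the first claim. It also gives $\|w\|\le\|s^k\|$ for $w=\beta_k(z^k-\hat z)+\lambda^k-\hat\lambda$. From $\sigma_k(u)-\hat\sigma=(K+\alpha+\beta_k)(u-\hat z)-w$ and $\beta_kz^{k+1}-\lambda^{k+1}=\beta_ku^{k+1}-\lambda^k$ we get
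\[
\beta_k(z^{k+1}-\hat z)-(\lambda^{k+1}-\hat\lambda)=\tfrac12s^k+(N_k-\tfrac12)w+N_k(\sigma_k(u^{k+1})-\hat\sigma).
\]
Here $\frac12+\|N_k-\frac12\|\le q(\beta_k)$. By the sign of the inner product above, replacing $\beta_k$ by $\beta_{k+1}$ on the left multiplies the norm by at most $\max\{1,\beta_{k+1}/\beta_k\}$.
\end{proof}

\begin{proposition}\label{p:fixed}
Suppose that $q_0=\sup_kq(\beta_k)<1$ and $\limsup\beta_{k+1}/\beta_k\le1$. If $\theta_k\to0$, then $(u^k,z^k,p^k)\to(z^*,z^*,p^*)$ strongly. If $\theta_k=O(q^k)$ with $q_0<q<1$, then the error is $O(q^k)$.
\end{proposition}

\begin{proof}
Take $(\hat z,\hat p)=(z^*,p^*)$. For any $q'>q_0$ and all large $k$, Lemma \ref{l:fixed} gives $\|s^{k+1}\|\le q'\|s^k\|+2\theta_k$. Moreover, $u^{k+1}-z^{k+1}=(\lambda^k-\lambda^{k+1})/\beta_k$.
\end{proof}

The hypotheses of \cite[Theorems 2 and 3]{SYYY} imply those of Proposition \ref{p:fixed}, and the contraction factor found there exceeds $q_0$.

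\subsection{Convergence of the matched splitting}

We return to a general cost $g$. Put
\[
\xi^k=p^k-p^*,\quad v^k=z^k-z^*,\quad\sigma^k=\sigma_k(u^{k+1}),\quad H_k=\beta_k(K+2\beta_k)^{-1},\quad\rho_k=\frac{\beta_k}{\kappa+2\beta_k}.
\]
Then $\rho_k\le H_k\le\frac12$ and $\|v^k\|\le\Lambda:=(b-a)|G|^{1/2}$. Since $\sigma^k=(K+2\beta_k)(u^{k+1}-z^k)+Kv^k+\xi^k$, the iteration \eqref{matched} satisfies
\begin{equation}\label{rec}
\xi^{k+1}=\xi^k-H_k(\xi^k+Kv^k-\sigma^k).
\end{equation}
Our first result needs no growth condition.

\begin{theorem}\label{t:global}
Let $\beta_k\to0$, $\sum_k\beta_k=\infty$ and $\theta_k^2/\beta_k\to0$ in \eqref{matched}. Then $p^k\to p^*$ strongly. If the problem is nonsingular, then also $z^k\to z^*$ strongly and $\cJ(z^k)\to\min\cJ$.
\end{theorem}

\begin{proof}
Because $H_kK=\beta_k(I-2H_k)$, we can write \eqref{rec} as
\[
\xi^{k+1}=(I-H_k)w+H_kw',\qquad w=\xi^k-\beta_kv^k,\quad w'=\beta_kv^k+\sigma^k .
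\]
Hence $\|\xi^{k+1}\|^2\le\langle w,(I-H_k)w\rangle+\langle w',H_kw'\rangle$, the difference being $\langle w-w',H_k(I-H_k)(w-w')\rangle$. Monotonicity of $\partial g^*$ gives $\langle\xi^k,v^k\rangle\ge0$, and so
\[
\|\xi^{k+1}\|^2\le(1-\rho_k)\|\xi^k\|^2+2\Lambda^2\beta_k^2+\theta_k^2 .
\]
The last two terms are $o(\rho_k)$ and $\sum\rho_k=\infty$, so $\xi^k\to0$.

Every subsequence has a further subsequence along which $p^k\to p^*$ almost everywhere. In the nonsingular case $z^k\to z^*$ almost everywhere along it, because $\partial g^*$ has closed graph. Dominated convergence and \eqref{gap} finish the proof.
\end{proof}

Under the growth condition the penalty need not tend to zero, and it may keep changing by a fixed factor.

\begin{theorem}\label{t:linear}
Let Assumption \ref{a:growth} hold, and let $0<\underline\beta\le\beta_k\le\beta_*$ and $\beta_{k+1}\le\frac43\beta_k$ in \eqref{matched}. Define $q_1=1-\underline\beta/(2\kappa+3\underline\beta)$, $\varrho'=\varrho/(\varrho-1)$ and
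\[
\mathcal E_k=\cJ(z^k)-\min\cJ+\|p^k-p^*\|^2+\|y(z^k)-y(z^*)\|^2+\|z^k-z^*\|^\varrho+\|u^{k+1}-z^*\|^\varrho .
\]
If $\theta_k\to0$, then $\mathcal E_k\to0$. If $\theta_k\le C_0q_2^k$, then for every $q\in(q_1,1)$ with $q\ge q_2^{\varrho'}$,
\[
\mathcal E_k\le Cq^k\qquad(k\ge0).
\]
The constant $C$ depends only on $\kappa,\underline\beta,\beta_*,c,\varrho,q,C_0$ and a bound for $\|p^0-p^*\|$.
\end{theorem}

\begin{proof}
We first separate the part of the error that lies in the range of $\Sb^*$. Let $M_k=\Sb\Sb^*+2\beta_k$, $r^0=0$, $e^0=\xi^0$, and
\[
r^{k+1}=r^k-\beta_kM_k^{-1}(r^k+\Sb v^k),\qquad e^{k+1}=(I-H_k)e^k+H_k\sigma^k .
\]
Since $\beta_k\Sb^*M_k^{-1}=H_k\Sb^*$, equation \eqref{rec} gives $\xi^k=\Sb^*r^k+e^k$ for all $k$. Also, $1-\rho_k\le q_1$, so
\begin{equation}\label{noise}
\|e^{k+1}\|\le q_1\|e^k\|+\theta_k/2 .
\end{equation}

Write $\|r\|_M^2=\langle r,Mr\rangle$ and $\eta_k=\langle\xi^k,v^k\rangle$. Then
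\[
\|r^{k+1}\|_{M_k}^2=\|r^k\|_{M_k}^2-2\beta_k\|r^k\|^2-2\beta_k\eta_k+2\beta_k\langle e^k,v^k\rangle+\beta_k^2\|r^k+\Sb v^k\|_{M_k^{-1}}^2 .
\]
For coercive self-adjoint $M,M'$, the formula $\|w\|^2_{M^{-1}}=\sup_h\{2\langle w,h\rangle-\|h\|_M^2\}$ shows that $\|w+w'\|^2_{(M+M')^{-1}}\le\|w\|^2_{M^{-1}}+\|w'\|^2_{(M')^{-1}}$. We use this with $M=\beta_kI$ and $M'=\Sb\Sb^*+\beta_k$. Together with Assumption \ref{a:growth} it yields
\[
\beta_k^2\|r^k+\Sb v^k\|_{M_k^{-1}}^2\le\beta_k\|r^k\|^2+\beta_k\langle v^k,B_{\beta_k}v^k\rangle\le\beta_k\|r^k\|^2+\beta_k\eta_k .
\]
By Young's inequality and $c\|v^k\|^\varrho\le\eta_k$, we have $2\langle e^k,v^k\rangle\le\frac12\eta_k+C\|e^k\|^{\varrho'}$.

Now let $E_k=\|\Sb^*r^k\|^2+\frac32\beta_k\|r^k\|^2$. The condition on $\beta_{k+1}$ gives $E_{k+1}\le\|r^{k+1}\|^2_{M_k}$. Since $E_k\le(\kappa+\frac32\beta_k)\|r^k\|^2$, we also have
\[
\|r^k\|_{M_k}^2-\beta_k\|r^k\|^2=E_k-\tfrac12\beta_k\|r^k\|^2\le q_1E_k .
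\]
Combining these estimates gives
\begin{equation}\label{lyap}
E_{k+1}+\tfrac12\underline\beta\,\eta_k\le q_1E_k+C\|e^k\|^{\varrho'} .
\end{equation}

If $\theta_k\to0$, then \eqref{noise} and \eqref{lyap} show that $e^k$, $E_k$ and $\eta_k$ tend to zero. In the geometric case they give $\|e^k\|\le Cq^{k/\varrho'}$ and then $E_k+\eta_k\le Cq^k$. By Assumption \ref{a:growth}, \eqref{B} and \eqref{gap}, the objective gap, $\|\Sb v^k\|^2$ and $\|v^k\|^\varrho$ are at most $C\eta_k$. Finally,
\[
\|\xi^k\|\le E_k^{1/2}+\|e^k\|,\qquad\|u^{k+1}-z^*\|\le\|v^k\|+\|\xi^{k+1}-\xi^k\|/\underline\beta .
\]
Both claims follow because $\varrho'\le2\le\varrho$.
\end{proof}

\section{Vanishing regularization}\label{s:reg}

We now use parabolic smoothing to verify Assumption \ref{a:growth} for the family
\[
g_\alpha(z)=g(z)+\frac\alpha2z^2,\qquad\alpha\ge0 .
\]
Constants in this section may depend on the target but not on $\alpha$.

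\subsection{Regular targets}

The following assumption is in force throughout the section.

\begin{assumption}\label{a:data}
The domain $\Omega$ is bounded and Lipschitz, and $a_0\in C^\infty(\overline Q)$. There are a finite set $\cT\subset\R$ and $\ell\ge0$ such that $\psi=(g^*)'$ exists and is $\ell$-Lipschitz on each component of $\R\setminus\cT$.
\end{assumption}

For example, let $g=\gamma|z|^\omega+I_{[a,b]}$ with $a<0<b$, $\gamma>0$ and $0\le\omega\le1$, where $|0|^0=0$. Then $g^*(s)=\max\{0,sb-\gamma b^\omega,sa-\gamma|a|^\omega\}$, so we may take $\ell=0$ and $0\notin\cT$. The same is true if $g$ has a finite domain and a unique minimizer. Costs with finitely many quadratic pieces, such as an $L^0$ cost with a fixed Tikhonov term, satisfy the assumption with some $\ell\ge0$.

Let $Pr$ be the solution of $-\partial_tp-\nu\Delta p+a_0p=r$ with zero boundary and terminal values, so that $\Sb^*r=(Pr)|_G$. We use three standard facts \cite[Chapters III and IV]{LSU}.
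\begin{itemize}
\item[(R1)] $P:Y\to H^1(Q)$ is bounded. Hence $P$ is compact on $Y$ and bounded into $L^{s_0}(Q)$ for some $s_0>2$.
\item[(R2)] For some $\vartheta_0\in(0,1)$, both $\Sb$ and $P$ are bounded from $L^\infty$ to $C^{\vartheta_0}(\overline Q)$.
\item[(R3)] For $0<\vartheta<\vartheta_0$ and every closed box $Q'\subset\Omega\times[0,T]$, the map $P:C^\vartheta(\overline Q)\to C^1(Q')$ is bounded. If $r\in C^\infty(\overline Q)$, then $Pr\in C^\infty(\Omega\times[0,T))$.
\end{itemize}
Fix such a $\vartheta$, and let $X$ be the closure of $C^\infty(\overline Q)$ in $C^\vartheta(\overline Q)$. The space $C^{\vartheta_0}(\overline Q)$ embeds compactly in $X$. By (R2),
\begin{equation}\label{compact}
\{\Sb z:\ a\le z\le b\}\text{ is relatively compact in }X .
\end{equation}

For $f\in X$, let $z_\alpha$ be a relaxed minimizer for the cost $g_\alpha$, and put $r_\alpha=f-\Sb z_\alpha$ and $p_\alpha=Pr_\alpha$. The \emph{switching set} is
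\[
\Sigma=\{(x,t)\in\overline G:\ p_0(x,t)\in\cT\}.
\]
We call $f$ \emph{regular} if $\Sigma\subset\Omega\times[0,T]$ and $\nabla_{x,t}p_0\ne0$ on $\Sigma$. This is the space-time version of the hypothesis in \cite{WW}.

\begin{lemma}\label{l:cont}
The map $(f,\alpha)\mapsto p_\alpha$ is continuous from $X\times[0,\infty)$ to $C(\overline Q)$, and to $C^1(Q')$ for every closed box $Q'\subset\Omega\times[0,T]$.
\end{lemma}

\begin{proof}
Let $A=\max\{|a|,|b|\}$. The functions $g_\alpha^{**}$ have a common domain, on which $|g_\alpha^{**}-g_{\alpha'}^{**}|\le|\alpha-\alpha'|A^2/2$. So the relaxed objective depends continuously on $(f,\alpha)$, uniformly on its domain. By the growth stated after \eqref{opt}, $\Sb z_\alpha$ is continuous in $Y$. By \eqref{compact} it is continuous in $X$. Now apply (R2) and (R3).
\end{proof}

The next statement shows that regularity is a generic hypothesis. For the weaker bang-bang property, genericity under linear perturbations was proved in \cite{DW}.

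\begin{proposition}\label{p:generic}
The regular targets form an open subset of $X$, which is dense if $0\notin\cT$. If moreover $\Omega_{\rm sub}=\Omega$, then an open dense set of targets is regular and satisfies
\begin{equation}\label{bdry}
\mathcal H^d(\Sigma\cap\partial G)=0,
\end{equation}
where $\mathcal H^d$ is Hausdorff measure.
\end{proposition}

\begin{proof}
Openness follows from Lemma \ref{l:cont} and compactness of $\overline G$. For density, call $r\in X$ admissible if $\{Pr\in\cT\}\cap G$ is a null set. For such $r$ set $z(r)=\psi(Pr)|_G$. By \eqref{opt}, the target $r+\Sb z(r)$ has adjoint state $Pr$. Given $f$, by \eqref{compact} it suffices to find admissible $r^n\to r_0$ in $X$ with $z(r^n)\rightharpoonup z_0$ whose targets are regular.

Let $\psi_\pm$ be the one-sided derivatives of $g^*$, and write $z_0=\upsilon\psi_+(p_0)+(1-\upsilon)\psi_-(p_0)$ with measurable $0\le\upsilon\le1$. Choose sets $O_n$ with $\chi_{O_n}\rightharpoonup\upsilon$ in $U$, and nonzero polynomials $\zeta_n$ with $\|\zeta_n-(2\chi_{O_n}-1)\|\to0$. Then $\chi_{\{\zeta_n>0\}}\rightharpoonup\upsilon$.

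Since $0\notin\cT$, the set $\Sigma$ is compact in $\Omega\times[0,T)$. Take $\varphi\in C_c^\infty(\Omega\times[0,T))$ equal to one on $\Sigma$. Then $\varphi\zeta_n=Pw_n$ with $w_n$ smooth, and $\varphi\zeta_n\ne0$ almost everywhere on $\Sigma$. For each $\tau\in\cT$, the sets $\{p_0+\epsilon\varphi\zeta_n=\tau,\ \varphi\zeta_n\ne0\}$ are disjoint for different $\epsilon$. So $r_0+\epsilon w_n$ is admissible for all but countably many $\epsilon$. As $\epsilon\downarrow0$,
\[
z(r_0+\epsilon w_n)\to\chi_{\{\zeta_n>0\}}\psi_+(p_0)+\chi_{\{\zeta_n\le0\}}\psi_-(p_0)\quad\text{in }U .
\]
A diagonal choice gives admissible $r^n\to r_0$ with $z(r^n)\rightharpoonup z_0$.

By dominated convergence, $z(\cdot)$ is continuous on the admissible set. We may therefore replace $r^n$ by a nearby function $(1+\epsilon)r$ with $r$ smooth. By Sard's theorem and $0\notin\cT$, we can choose $\epsilon$ so that every $\tau/(1+\epsilon)$ is a regular value of both $Pr$ and $Pr(\cdot,0)$. This function is admissible and its target is regular.

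For this target we also have $\nabla_xp_0\ne0$ on $\Sigma\cap\{t=0\}$. That condition is open, and it implies \eqref{bdry} when $\Omega_{\rm sub}=\Omega$.
\end{proof}

\subsection{A linear rate independent of the tracking weight}

Fix a regular target and let $\cT_\alpha=\cT+[-\alpha A,\alpha A]$. Cover $\Sigma$ by the interiors, relative to $\overline Q$, of finitely many closed axis-parallel boxes $Q_i\subset\Omega\times[0,T]$. Choose them so that on $Q_i$ some partial derivative $\partial_ip_0$, in space or in time, does not vanish. By Lemma \ref{l:cont} there are $m,\alpha_0>0$ such that for $0\le\alpha\le\alpha_0$,
\begin{equation}\label{boxes}
|\partial_ip_\alpha|\ge m\ \text{ on }Q_i,\qquad\dist(p_\alpha,\cT_\alpha)\ge m\ \text{ on }G\setminus\textstyle\bigcup_iQ_i .
\end{equation}
A \emph{segment} will mean a section of some $Q_i$ in the direction of $\partial_i$.

\begin{lemma}\label{l:growth}
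For $0\le\alpha\le\alpha_0$, the cost $g_\alpha$ satisfies Assumption \ref{a:growth} with $\varrho=4$ and with $\beta_*,c$ independent of $\alpha$.
\end{lemma}

\begin{proof}
We begin with the structure of $g_\alpha^*$. For $s\notin\cT_\alpha$, the continuous map $z\mapsto\psi(s-\alpha z)$ has a fixed point $z\in[a,b]$. This point minimizes $z'\mapsto g(z')-(s-\alpha z)z'$ uniquely, and it minimizes $z'\mapsto\frac\alpha2z'^2-\alpha zz'$. Hence it is the unique minimizer of their sum $g_\alpha(z')-sz'$. If $s_1<s_2$ lie in one component of $\R\setminus\cT_\alpha$, the corresponding points satisfy
\[
0\le z_2-z_1\le\ell\big(s_2-s_1-\alpha(z_2-z_1)\big)_+\le\ell(s_2-s_1).
\]
So the nonnegative measure $\pi_\alpha=(g_\alpha^*)''$, whose mass is at most $b-a$, has density at most $\ell$ outside $\cT_\alpha$. By \eqref{boxes}, the set $\{p_\alpha=\tau\}\cap G$ is null for each $\tau\in\cT_\alpha$. As $\pi_\alpha$ has at most countably many atoms, the problem is nonsingular.

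Next, for a function $h$ on $G$ define pointwise
\begin{equation}\label{Gamma}
\Gamma_\alpha(h)=g_\alpha^*(p_\alpha+h)-g_\alpha^*(p_\alpha)-z_\alpha h=\int\big(|h|-|p_\alpha-\tau|\big)\,{\rm d}\pi_\alpha(\tau),
\end{equation}
where the integral runs over the $\tau$ between $p_\alpha$ and $p_\alpha+h$. The part outside $\cT_\alpha$ is at most $\ell h^2/2$. We have $(|h|-m)_+\le h^2/(4m)$. On a segment $I$, the substitution $s=p_\alpha$ gives $\int_I(M-|p_\alpha-\tau|)_+\le M^2/m$ for each $M\ge0$. Therefore
\begin{equation}\label{line}
\Gamma_\alpha(h)\le Ch^2\ \text{ on }G\setminus\textstyle\bigcup_iQ_i,\qquad\displaystyle\int_{I\cap G}\Gamma_\alpha(h)\le C\sup_{I\cap G}h^2 .
\end{equation}
We apply this to $h=Pw$, using $\sup_Ih^2\le|I|^{-1}\|h\|_{L^2(I)}^2+2\|h\|_{L^2(I)}\|\partial_ih\|_{L^2(I)}$. Integration over the segments and (R1) give
\begin{equation}\label{trace}
\iint_G\Gamma_\alpha(\Sb^*w)\le C\|Pw\|\,\|w\|\qquad(w\in Y).
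\end{equation}

For each $\epsilon>0$ there is $C_\epsilon$ with $\|Pw\|\le\epsilon\|w\|+C_\epsilon\|\Sb^*w\|$ on $Y_0=(\ker\Sb^*)^\perp$. Otherwise there would be unit vectors $w_n\in Y_0$ with $\Sb^*w_n\to0$ and $\|Pw_n\|\ge\epsilon$. These would tend weakly to zero, contradicting the compactness of $P$. Thus \eqref{trace} and Young's inequality provide $\beta_*>0$ such that
\begin{equation}\label{quarter}
\iint_G\Gamma_\alpha(\Sb^*w)\le\frac1{4\beta_*}\langle w,(\Sb\Sb^*+\beta_*)w\rangle\qquad(w\in Y_0).
\end{equation}

Finally, let $z\in\Psi(p)$ for the cost $g_\alpha$, and let $v=z-z_\alpha$. We have $g_\alpha(z)\ge(p_\alpha+h)z-g_\alpha^*(p_\alpha+h)$ and $g_\alpha(z_\alpha)=p_\alpha z_\alpha-g_\alpha^*(p_\alpha)$. So \eqref{gap} gives
\[
\langle p-p_\alpha,v\rangle\ge\langle h,v\rangle-\iint_G\Gamma_\alpha(h)\qquad(h\in U).
\]
Take $h=\Sb^*w$ with $w=2\beta_*\Sb(K+\beta_*)^{-1}v\in Y_0$. Then $\langle h,v\rangle=2\langle v,B_{\beta_*}v\rangle$, while the right side of \eqref{quarter} equals $\langle v,B_{\beta_*}v\rangle$. This proves the first bound in Assumption \ref{a:growth}.

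For the second bound take $h=\epsilon\operatorname{sign}v$. By \eqref{line}, $\langle p-p_\alpha,v\rangle\ge\epsilon\|v\|_{L^1}-C\epsilon^2$. Optimize over $\epsilon$ and use $\|v\|^2\le(b-a)\|v\|_{L^1}$.
\end{proof}

\begin{theorem}\label{t:uniform}
Let $f$ be regular. There are $\alpha_0,\beta_*>0$ with the following property. Fix $\beta\in(0,\beta_*]$, $q_2\in(0,1)$ and a bounded set of starting points $p^0$. Then the iteration \eqref{matched} for $g_\alpha$, with $\beta_k=\beta$ and $\theta_k=q_2^k$, satisfies
\[
\mathcal E_k\le Cq^k\qquad(k\ge0,\ 0\le\alpha\le\alpha_0),
\]
with $\varrho=4$ and with $C$ and $q<1$ independent of $\alpha$. If $g$ is convex, this holds for all $\alpha\ge0$. With conjugate gradients for the $u$-subproblem, accuracy $\varepsilon$ takes $O(\log^2(1/\varepsilon))$ parabolic solves, uniformly in $\alpha$.
\end{theorem}

\begin{proof}
The norms $\|p_\alpha\|$ are bounded, so the estimate follows from Lemma \ref{l:growth} and Theorem \ref{t:linear}. If $g$ is convex and $\alpha\ge\alpha_0$, then Assumption \ref{a:growth} holds with $\beta_*=\alpha_0$, $c=\alpha_0/\Lambda^2$ and $\varrho=4$, and we take the smaller constants.

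The inner system has operator $K+2\beta$, with condition number at most $1+\kappa/(2\beta)$. Started at $z^k$, its residual $\xi^k+Kv^k$ is bounded. So $O(k+1)$ conjugate gradient steps, of two parabolic solves each, reach the tolerance $q_2^k$.
\end{proof}

\begin{remark}
For nonconvex $g$ and $0<\alpha\le\min\{\alpha_0,\beta_*\}$, one may take $\beta=\alpha$. Thus the iteration of \cite{SYYY} itself, with penalty $1$ in its scaling and a nonconvex $z$-subproblem, converges linearly to the global minimizer.

Matching cannot be dropped. Let $g=\gamma z+I_{\{0,1\}}$, $\Sigma\cap G\ne\emptyset$ and $\delta=\beta-\mu$. A binary $z$ with $p=-DF(z)$ is a fixed point of \eqref{frame} exactly when $p\ge\gamma-\delta/2$ where $z=1$ and $p\le\gamma+\delta/2$ where $z=0$. If $\delta<0$, the minimizer violates this near $\Sigma$. If $\delta>0$, flip the minimizer on a small subset of $\{|p_0-\gamma|<\delta/4\}$. By \eqref{compact} this changes $p$ uniformly by less than $\delta/4$, so it produces a nonoptimal fixed point.
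\end{remark}

\subsection{A lower bound for the fixed splitting}

The penalty sequences admitted in \cite{SYYY} are those for which
\begin{equation}\label{Pi}
\prod_{k\ge0}\max\{\beta_{k+1}/\beta_k,\ \beta_k/\beta_{k+1}\}\le\Pi
\end{equation}
with some $\Pi<\infty$. We show that, for a given $\Pi$, no tuning gives the fixed splitting a uniform rate.

\begin{theorem}\label{t:lower}
Let $g=\gamma|z|+I_{[a,b]}$ with $a<0<b$, $\gamma>0$ and $\cT=\{\pm\gamma\}$. Let $f$ be regular with $\Sigma\cap G\ne\emptyset$, and let $\Pi\ge1$. There is $c>0$ such that, for all small $\alpha>0$ and every $\beta_0>0$, some starting pair with $\|p^0-p_\alpha\|\le1$ has the following property. The exact iteration \eqref{frame} for $g_\alpha$, with $\mu_k=\alpha$ and any penalties satisfying \eqref{Pi}, obeys
\[
\|z^k-z_\alpha\|+\|p^k-p_\alpha\|\ge c\alpha\qquad\text{for all }k\le c\alpha^{-1/2}=c\sqrt{\gamma_d}.
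\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{l:fixed} with $(\hat z,\hat p)=(z^0,p^0)$, so that $s^0=0$. Since $\beta_0/\Pi\le\beta_j\le\Pi\beta_0$, we have $\|N_j\hat\sigma\|\le\Pi\|N_0\hat\sigma\|$, and hence
\begin{equation}\label{drift}
\max\{\beta_0\|z^k-z^0\|,\ \|\lambda^k-\lambda^0\|\}\le k\Pi^3\|N_0\hat\sigma\| .
\end{equation}

Suppose first that $\beta_0\ge\sqrt\alpha$. Assume that $p_0=\gamma$ at a point of $G$; the value $-\gamma$ is treated in the same way. Let $O\subset G$ be the set where $\alpha b/3<p_\alpha-\gamma<2\alpha b/3$. For small $\alpha$, all segments in a fixed neighbourhood of that point cross $O$, and $\nabla p_\alpha$ is uniformly bounded there. Hence $|O|\ge c\alpha$.

Choose $v=\pm b/3$ on $O$ and $v=0$ elsewhere. As $K$ is compact, sufficiently fast oscillation of the signs gives $\|Kv\|\le\alpha\|v\|$. Put $z^0=z_\alpha+v$ and $p^0=p_\alpha+\alpha v$. Then $z^0\in\Psi(p^0)$ and $\hat\sigma=(K+\alpha)v$. By \eqref{drift}, $\|z^k-z^0\|\le2k\Pi^3\sqrt\alpha\,\|v\|$. So $\|z^k-z_\alpha\|\ge\|v\|/2\ge c\sqrt\alpha$ for $k\le c\alpha^{-1/2}$.

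Now suppose that $\beta_0<\sqrt\alpha$. The function $\varphi=K1$ is bounded by (R2), and it is nonzero because $\Sb$ is injective. By \eqref{boxes}, the set $Z=G\cap\{\dist(p_\alpha,\cT_\alpha)\le\alpha\}$ has measure at most $C\alpha$. Put $z^0=z_\alpha$ and $p^0=p_\alpha+\epsilon\varphi\chi_{G\setminus Z}$ with $\epsilon=\alpha/\|\varphi\|_\infty$. Then $z^0\in\Psi(p^0)$, because $\Psi$ is constant on each component of $\R\setminus\cT_\alpha$. Moreover $\hat\sigma=p^0-p_\alpha$. Using $\|N_0K\|\le\beta_0$, we find for small $\alpha$
\[
\|N_0\hat\sigma\|\le\epsilon\big(\beta_0|G|^{1/2}+\|\varphi\chi_Z\|\big)\le C\alpha^{3/2},\qquad\|\hat\sigma\|\ge c\alpha .
\]
The distance from $\lambda^0$ to the optimal multiplier $\alpha z_\alpha-p_\alpha$ is $\|\hat\sigma\|$. By \eqref{drift}, at least half of this distance remains for $k\le c\alpha^{-1/2}$. Since $\lambda^k=\alpha z^k-p^k$, the claim follows.
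\end{proof}

By Theorem \ref{t:uniform}, the matched splitting passes the accuracy $c\alpha$ from the same starting pairs within $O(\log\gamma_d)$ iterations.

\subsection{Uniform superlinear convergence}

We finally add a correction whose penalty depends on $(x,t)$. All quantities refer to the cost $g_\alpha$ with $\alpha\le\alpha_0$. For $r\in Y$ put
\[
p=\Sb^*r,\qquad z(r)=\max\Psi(p),\qquad\res(r)=\|r+\Sb z(r)-f\| .
\]
With $v=z(r)-z_\alpha$ we have $\res(r)=\|r-r_\alpha+\Sb v\|$. Lemma \ref{l:growth} and \eqref{B} give $\langle r-r_\alpha,\Sb v\rangle\ge c\|\Sb v\|^2$. Together with \eqref{gap} this implies
\begin{equation}\label{res}
\|r-r_\alpha\|\le\res(r)\le C\|r-r_\alpha\|,\qquad\cJ(z(r))-\min\cJ\le\tfrac12\res(r)^2 .
\end{equation}

If $\res(r)=0$, let $\mathcal N(r)=r$. Otherwise define
\[
\delta=\frac1{\log(2+1/\res(r))},\qquad W=\delta+\frac{g_\alpha^*(p+\delta)-2g_\alpha^*(p)+g_\alpha^*(p-\delta)}{\delta^2},
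\]
find any $u\in U$ such that
\begin{equation}\label{corr}
\sigma:=DF(u)+p+W^{-1}(u-z(r))\quad\text{satisfies}\quad\|W^{1/2}\sigma\|\le\delta\res(r),
\end{equation}
and let $\mathcal N(r)=f-\Sb u$. When $\sigma=0$, this is a matched step with penalty $1/(2W)$ and a doubled multiplier update. It is also a Newton step with a smoothed derivative, in the sense of \cite{CQS}.

Let $z^k$ be the iterates of Theorem \ref{t:uniform}. Set $\hat r^0=f-\Sb z^0$, and let $\hat r^{k+1}$ be whichever of $\mathcal N(\hat r^k)$ and $f-\Sb z^{k+1}$ has the smaller residual.

\begin{theorem}\label{t:super}
Let $\ell=0$, and let $f$ be regular and satisfy \eqref{bdry}. Let $\mathcal A=[0,\alpha_0]$ if $g$ is convex, and $\mathcal A=\{0\}$ otherwise. For every $q\in(0,1)$ there are $k_q$ and $C_q$, independent of $\alpha\in\mathcal A$, such that
\[
\res(\hat r^{k+1})\le q\res(\hat r^k)\quad(k\ge k_q),\qquad\cJ(z(\hat r^k))-\min\cJ\le C_qq^{2k}\quad(k\ge0).
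\]
\end{theorem}

\begin{proof}
By \eqref{res} and Theorem \ref{t:uniform}, $\res(\hat r^k)\le C\|\Sb(z^k-z_\alpha)\|$ is bounded and tends to zero, uniformly in $\alpha$. As $\mathcal A$ is compact, it suffices to prove the following claim. If $\alpha_n\to\alpha$ in $\mathcal A$ and $0<t_n=\|r^n-r_{\alpha_n}\|\to0$, then $\|\mathcal N(r^n)-r_{\alpha_n}\|=o(t_n)$.

Let $\delta_n$, $W_n$, $v_n$ and $\sigma^n$ be the quantities attached to $r^n$. Put $w_n=(r^n-r_{\alpha_n})/t_n$ and $L_n=\Sb W_n\Sb^*$. By \eqref{res}, $\delta_n$ is of order $1/\log(1/t_n)$. Solving \eqref{corr} for $u-z(r^n)$ and applying $\Sb$ gives
\[
(I+L_n)\big(\mathcal N(r^n)-r_{\alpha_n}\big)=t_nL_nw_n-\Sb v_n-\Sb W_n\sigma^n .
\]
Since $\|(I+L_n)^{-1}\Sb W_n^{1/2}\|\le\frac12$, the last term contributes $O(\delta_nt_n)$. It remains to show that
\begin{equation}\label{goal}
\|L_nw_n-\Sb v_n/t_n\|\to0 .
\end{equation}

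\emph{Step 1.} There is a finite measure $V$ such that, for all $\zeta,e\in C(\overline Q)$ and all positive $\epsilon_n\to0$,
\begin{equation}\label{second}
\epsilon_n^{-2}\iint_G\zeta\,\Gamma_{\alpha_n}(\epsilon_ne)\to\frac12\int\zeta e^2\,{\rm d}V .
\end{equation}
If $\alpha>0$, then $g$ is convex, and $(g_\alpha^*)''$ equals $1/\alpha$ on the intervals $\tau+\alpha\partial g^*(\tau)$, $\tau\in\cT$, and zero elsewhere. By \eqref{boxes}, $p_\alpha$ avoids their endpoints almost everywhere in $G$. Lemma \ref{l:cont} and dominated convergence give \eqref{second} with density $\chi_G(g_\alpha^*)''(p_\alpha)$.

Let $\alpha=0$, and let $j_\tau$ be the jump of $\psi$ at $\tau$. Since $\ell=0$, the proof of Lemma \ref{l:growth} shows that $(g_{\alpha_n}^*)'=\psi$ outside $\cT_{\alpha_n}$. So for large $n$ the measure $\pi_{\alpha_n}$ consists of a mass $j_\tau$ within distance $\alpha_nA$ of each $\tau\in\cT$. The integrand in \eqref{second} is thus supported in a shrinking neighbourhood of $\Sigma$. By a partition of unity, we may assume that $\zeta$ is supported in the relative interior of one box $Q_i$.

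A segment of $Q_i$ meets each level set $\{p_0=\tau\}$ at most once. By \eqref{bdry}, for almost every segment these points are not on $\partial G$. On such a segment insert \eqref{Gamma}, substitute $s=p_{\alpha_n}$, and use $\int_0^{|h|}(|h|-s)\,{\rm d}s=h^2/2$. The functions $\zeta$ and $e$ are continuous, and $p_{\alpha_n}\to p_0$ in $C^1(Q_i)$. Hence the scaled integral over the segment tends to the sum of $j_\tau\zeta e^2/(2|\partial_ip_0|)$ over the crossing points in $G$. These integrals are uniformly bounded by \eqref{line}. Integrating over the segments proves \eqref{second} with
\[
V=\sum_{\tau\in\cT}j_\tau|\nabla_{x,t}p_0|^{-1}\,\mathcal H^d|_{G\cap\{p_0=\tau\}} .
\]
This is the surface measure that appears in \cite{WW}.

\emph{Step 2.} Let $\widetilde W_n=\delta_n^{-2}(\Gamma_{\alpha_n}(\delta_n)+\Gamma_{\alpha_n}(-\delta_n))$ and $\widetilde L_n=\Sb\widetilde W_n\Sb^*$. Define on $Y$
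\[
\Phi_n(w)=t_n^{-2}\iint_G\Gamma_{\alpha_n}(t_n\Sb^*w),\qquad\widetilde\Phi_n(w)=\tfrac12\langle w,\widetilde L_nw\rangle .
\]
For $w\in L^\infty(Q)$, the function $Pw$ is continuous. Apply \eqref{second} with $(\zeta,e)=(1,Pw)$ and with $(\zeta,e)=((Pw)^2,\pm1)$. This shows that $\Phi_n(w)-\widetilde\Phi_n(w)\to0$.

Both functionals are convex, nonnegative and at most $C\|Pw\|\|w\|$. For $\Phi_n$ this is \eqref{trace}. For $\widetilde\Phi_n$ it follows in the same way, because by \eqref{line} the weight $\widetilde W_n$ is bounded off the boxes and has bounded integrals on segments. Let $\Phi$ be either functional, $\|w\|,\|w'\|\le2$ and $0<\epsilon<1$. The convex combination
\[
w=(1-\epsilon)w'+\frac\epsilon2(2w')+\frac\epsilon2\cdot\frac{2(w-w')}\epsilon
\]
gives $\Phi(w)\le\Phi(w')+C\epsilon+C\|P(w-w')\|/\epsilon$. So the functionals are uniformly equicontinuous on the ball of radius $2$ for the norm $\|P\cdot\|$. In this norm the ball is totally bounded, and bounded functions are dense in it. Therefore
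\[
\varepsilon_n:=\sup_{\|w\|\le2}|\Phi_n(w)-\widetilde\Phi_n(w)|\to0 .
\]
Now $\Sb v_n/t_n\in\partial\Phi_n(w_n)$, $\|w_n\|=1$ and $\|\widetilde L_n\|\le C$. For $\|h\|\le1$ the subgradient inequality gives
\[
\langle\Sb v_n/t_n-\widetilde L_nw_n,h\rangle\le2\varepsilon_n+C\|h\|^2 .
\]
Optimizing over $h$ shows that $\|\Sb v_n/t_n-\widetilde L_nw_n\|\to0$.

\emph{Step 3.} The functions $W_n-\delta_n$ and $\widetilde W_n$ are the same second difference quotient of $g_{\alpha_n}^*$, evaluated at $\Sb^*r^n$ and at $p_{\alpha_n}$. As $g_{\alpha_n}^*$ is $A$-Lipschitz,
\[
|W_n-\widetilde W_n|\le\delta_n+C\delta_n^{-2}\min\{1,t_n|\Sb^*w_n|\}.
\]
For $2\le s<\infty$, the $L^s$ norm of the right side is $O(\delta_n+\delta_n^{-2}t_n^{2/s})$, which tends to zero. By (R1) and H\"older's inequality, $\|L_n-\widetilde L_n\|\to0$. Together with Step 2 this proves \eqref{goal}.
\end{proof}

\begin{remark}
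The number $\beta_*$ is usually unknown. For a single problem, however, the proof above uses only that $z^k\to z_\alpha$. One may therefore take $z^k$ from Theorem \ref{t:global} with $\beta_k=\theta_k=1/(k+1)$. The resulting method is globally and superlinearly convergent and uses no problem-dependent constant.
\end{remark}

\section{Conclusions}\label{s:concl}

Matching the quadratic term with the penalty extends the convergence theory of \cite{SYYY} to nonconvex and unregularized control costs, with the global minimizer as the limit. For regular targets it reduces the iteration count for accuracy of order $1/\gamma_d$ from at least $c\sqrt{\gamma_d}$ to $O(\log\gamma_d)$. A pointwise penalty then gives uniform superlinear convergence.

The uniform results have limits. Their constants depend on the target and may be large near the boundary of the regular set. For the cost \eqref{old}, density of that set is proved only when $\gamma_s>0$. We do not obtain a uniform rate when the unregularized solution has singular arcs. The analysis is carried out in function space, and discretization and numerical tests remain to be done.

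\end{document}
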